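# Quickest Change Detection with Finite Memory for Ising Forests: The Arithmetic of the Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of memory states needed to detect a structural change in an Ising forest is studied. For a change with known location and weights, we determine the trade-off among states, delay and false alarms up to constants, for every choice of weights. The answer is arithmetic. For one edge of weight $\theta$, let $\kappa$ be the irrationality exponent of $\log(1+\tanh|\theta|)/(2|\theta|)$. At average run length $\alpha$, consider procedures that use $O((\log\alpha)^\sigma)$ states and stay within a bounded number of samples of Lorden's bound. The infimum of the possible exponents is exactly
$$\sigma=\frac32-\frac1{2\kappa}.$$
This is $1$ for a dense set of weights, $5/4$ for almost every weight, and $3/2$ for a residual set. When an unknown edge of a known forest disappears, we find the exact leading constant of the memory needed for first-order optimality. All converse results allow randomization, and all proposed algorithms are deterministic.

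**Keywords:** Quickest change detection, Ising models, finite memory, Diophantine approximation

# Chapter 1 Introduction

A device that watches a network must summarize an unbounded stream of observations in bounded storage. The classical theory of quickest change detection [10][12] does not charge for this storage: its optimal procedure, CuSum, keeps a real number exactly.

Lin [9] reduces the appearance or disappearance of an edge in an Ising forest to a Bernoulli change, and looks for inexpensive procedures. Two of the procedures there lie at opposite extremes. The consecutive procedure [9, Section 3.5.3] is a counter with $O(\log\alpha)$ states, but its delay bound is polynomial in $\alpha$. The generalized CuSum of [9, Section 4.1] is first-order optimal, but stores one real number per edge. This suggests a question: **how many states does it take to detect an edge as quickly as CuSum does?**

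1. In Chapter 3, the location and weights of the change are known. We show that CuSum with suitably rounded increments is optimal among all finite-state procedures, up to constants. We then compute the memory exponent for every single edge, and for almost every set of $s$ edges.

2. In Chapter 4, an unknown edge of a known forest disappears. First-order optimality takes $(1+o(1))\sum_e\frac{q_e}{2|\theta_e|}\log\alpha$ states, where $q_e$ is the denominator of $\log(1+\tanh|\theta_e|)/(2|\theta_e|)$. If one of these numbers is irrational, no constant multiple of $\log\alpha$ suffices.

## 1.1 Contribution of the Paper

Finite-state inference goes back to Hellman and Cover [7]; see [1] and the survey [2]. The testing results in [1][7] concern the limiting error probability and do not constrain delay. Lorden and Pollak [11] give computationally simple detectors. Rounding CuSum to a finite Markov chain is standard for control charts [3][15]. We know of no published result that determines how many states an arbitrary procedure needs for near-optimal delay, even for a Bernoulli change.

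The main contribution is the converse in Theorem 3.2.2. It turns every small nonzero integer combination of log-likelihood values into a lower bound on memory or delay.

Several tools are borrowed. The stationary regime and the Shiryaev–Roberts statistic behind Lemma 3.4.1 are classical [13]. Dropping the loss term from identity (3.4) gives a bound of the form of [14, Proposition 4.7]. Lemma 3.4.3 is a version of the divisible sandpile of Levine and Peres [8]. It plays the role of the Calderón–Zygmund decomposition [4] in a weak-type estimate, and we claim no novelty for that analytic device.

# Chapter 2 Backgrounds

## 2.1 Quickest Change Detection (QCD)

Observations are independent and take values in a finite set $\mathcal X$. Their law is $f_0$ before time $\nu$ and $f_1\ne f_0$ from time $\nu$ on. Both laws are strictly positive, and logarithms are natural. Write
$$\ell=\log(f_1/f_0),\qquad I=D(f_1\|f_0),\qquad B=\max|\ell|,\qquad L=\log\alpha\ge1.$$
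Positive constants $c,C$ depend only on the laws, unless stated otherwise, and may change from line to line.

Following Lorden [10], set
$$\mathbf{ARL2FA}(T)=\mathbb E_\infty T,\qquad \mathbf{WADD}(T)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
Here $\mathcal F_{\nu-1}$ contains the past observations and past internal randomness. Omitting the $+1$, as in [9], changes the delay by at most one.

For a procedure with $\mathbf{ARL2FA}\ge\alpha$, the *excess* over Lorden's bound is
$$\Delta=I\cdot\mathbf{WADD}(T)-L.$$

**Fact 2.1.1** ([10, Theorem 2] with the maximal inequality). *Let $z_n$ be i.i.d. with $\mathbb Ee^{z_n}\le1$. Put $W_0=0$ and $W_n=(W_{n-1}+z_n)^+$. The first time that $W_n\ge L$ has mean at least $e^L$.*

### 2.1.1 Finite-Memory QCD

**Definition 2.1.2.** An *$S$-state machine* has $S$ working states, one of them initial, and an alarm state $\dagger$. On reading $x$ in state $i$, it moves to $j$ with probability $K(j\mid i,x)$. It stops on reaching $\dagger$.

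As in [2][7], the kernel does not depend on time, so any clock is paid for in states. The $\mathbf{WADD}$ of a machine is the largest mean time to alarm, under $f_1$, from a reachable state.

## 2.2 Ising Models on a Forest

For $e=(u,u')$ write $x_e=x_ux_{u'}$. The zero-field model on a forest $\mathcal E$ with $d$ nodes is
$$f(\mathbf x)=2^{-d}\prod_{e\in\mathcal E}(1+\tanh(\theta_e)x_e).$$
The variables $x_e$, $e\in\mathcal E$, are independent.

Suppose that $s$ edges with nonzero weights $\theta_1,\dots,\theta_s$ appear, and that the graph remains a forest. The values of $\ell$ do not depend on the signs of the weights, so take them positive. These values are
$$\beta-2\sum_{e\in E'}\theta_e\quad(E'\subseteq\{1,\dots,s\}),\qquad \beta=\sum_{e=1}^s\log(1+\tanh\theta_e).\tag{2.1}$$
If the edges disappear instead, the values change sign. In both cases define
$$v(\theta)=\Big(\frac{\beta}{2\theta_1},\frac{\theta_2}{\theta_1},\dots,\frac{\theta_s}{\theta_1}\Big)\in\mathbb R^s.$$
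With the ratios $\theta_e/\theta_1$ held fixed,
$$\frac{\partial v_1}{\partial\theta_1}=-\frac1{2\theta_1^2}\sum_e(\theta_e\tanh\theta_e-\log\cosh\theta_e)<0.$$
Thus $v$ is a diffeomorphism onto its image. For $s=1$, it maps $(0,\infty)$ onto $(0,\frac12)$.

## 2.3 Diophantine Approximation

Let $\|v\|_{\mathbb Z}$ be the sup-norm distance from $v$ to the integer lattice. The *irrationality exponent* $\kappa$ of a real number $v$ is the supremum of the $k$ for which $0<|v-p/q|<q^{-k}$ has infinitely many solutions. It is $1$ for rationals, $2$ almost everywhere, and $\infty$ on the residual set of Liouville numbers.

**Fact 2.3.1** (Dirichlet [5]). *For $v\in\mathbb R^s$ and $Q\ge1$, some integer $1\le q\le Q$ has $\|qv\|_{\mathbb Z}\le Q^{-1/s}$. If the coordinates of $\mathbf b\in\mathbb R^{s+1}$ are linearly independent over $\mathbb Q$, infinitely many $\mathbf n\in\mathbb Z^{s+1}$ satisfy $0<|\mathbf n\cdot\mathbf b|\le C_{\mathbf b}|\mathbf n|_1^{-s}$.*

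**Fact 2.3.2** (Khintchine's transference theorem). *There is $c_m>0$ with the following property. For every norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$, and every $\mathbf t\in\mathbb R^m$, some nonzero $\mathbf n\in\mathbb Z^m$ satisfies*
$$\|\mathbf n\cdot\mathbf t\|_{\mathbb Z}\ge c_m\|\mathbf n\|_*\min_{\mathbf p\in\mathbb Z^m}\|\mathbf t-\mathbf p\|.$$

See [6] for arbitrary Euclidean norms. The general case follows from John's ellipsoid theorem.

# Chapter 3 Finite-Memory QCD for a Known Structural Change

## 3.1 Rounded CuSum

### 3.1.1 Problem Setting

The decision-maker knows $f_0$ and $f_1$. Sections 3.1, 3.2 and 3.4 apply to any pair as in Section 2.1, including Ising models with loops. Let $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$ list the distinct values of $\ell$.

### 3.1.2 Proposed Algorithm

Choose a mesh $h>0$, and let $N(x)$ be an integer nearest to $\ell(x)/h$. Put $\eta=\max|hN-\ell|$ and $C_1=6B/I$. Assume $\eta\le\eta_0:=\min(I/8,C_1^{-2})$. Define
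$$z=\lambda N,\qquad \lambda=\frac{I-C_1^2\eta^2}{\mathbb E_{f_1}N}.$$
The procedure $T_h$ runs the recursion of Fact 2.1.1 on the scores $z(\mathbf x^{(n)})$, with threshold $L$. If $\eta=0$, then $z=\ell$ and $\lambda=h$.

### 3.1.3 Performance of Proposed Algorithm

**Theorem 3.1.1.** *The score satisfies $\mathbb E_{f_0}e^z\le1$. The procedure $T_h$ has at most $2L/h+1$ states, and*
$$\mathbf{ARL2FA}(T_h)\ge\alpha,\qquad \Delta\le CL\eta^2+C.$$

*Proof.* We have $|\lambda/h-1|\le4\eta/I\le\frac12$. The states are the points of $\lambda\mathbb Z\cap[0,L)$, which gives the count. Since $I\le B$,
$$|z-\ell|\le\eta+4\eta(B+\eta)/I\le C_1\eta\le1.$$

*Proof for ARL2FA:* By construction, $\mathbb E_{f_1}(z-\ell)=-C_1^2\eta^2$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathbb E_{f_0}e^z=\mathbb E_{f_1}e^{z-\ell}\le1$. Apply Fact 2.1.1.

*Proof for WADD:* By Wald's identity, the mean time to alarm from any state is at most $(L+B+1)/(I-C_1^2\eta^2)$. ∎

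## 3.2 Converse for All Machines

### 3.2.1 Important Property

Take a machine with finite $\mathbf{WADD}$ and $A:=\mathbf{ARL2FA}\ge\alpha$. Delete its unreachable states. The alarm is reachable from every remaining state, so $A<\infty$. Start the machine in a new copy $i_0$ of its initial state, which is never re-entered. The resulting set $\mathcal S$ of working states has at most $S+1$ elements.

Let $\pi(i)$ be the mean number of visits to $i$ under $f_0$, divided by $A$. This is a probability vector. Let $g(i)$ be the mean number of visits to $i$ under $f_1$, when the starting state is drawn from $\pi$. Visits at time zero count. Put
$$D=g(\mathcal S)\le\mathbf{WADD},\qquad a=\log A,\qquad \psi(t)=\mathbb E_{f_1}e^{\mathrm it\ell}.$$
Fourier transforms are $\hat\mu(t)=\int e^{\mathrm ity}\mu(dy)$. Since $|1-\psi(t)|\ge I|t|-B^2t^2/2$,
$$\frac1{|1-\psi(t)|}\le\frac1{I|t|}+C\qquad\text{for }0<|t|\le t_0:=I/B^2.\tag{3.1}$$

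The next proposition says that a machine with small excess cannot spend its detection time in few states. It is proved in Section 3.4.

**Proposition 3.2.1.** *We have $a-C\le ID\le L+\Delta$. Moreover, let $k$ be a bounded probability density, supported in an interval of length $w$, such that*
$$|\hat k(t)|\,|\mathrm it-t^2|\le M|1-\psi(t)|\quad\text{for all }t.\tag{3.2}$$
*Then for every $\delta>0$ and $\mathcal S'\subseteq\mathcal S$, with $X=CM(\Delta^++1)$,*
$$g(\mathcal S')\le\sqrt{(w+3\delta)\big(|\mathcal S'|+X/\delta\big)}\;\Big(\frac{\sqrt a}{I}+C+\sqrt{3X}\Big).\tag{3.3}$$

### 3.2.2 Performance of an Arbitrary Machine

**Theorem 3.2.2.** *Let $\mathbf n\in\mathbb Z^m$ and $\gamma=|\mathbf n\cdot\boldsymbol\ell|>0$. Every $S$-state machine with $\mathbf{ARL2FA}\ge\alpha$ satisfies*
$$\gamma S+\Big(\frac{|\mathbf n|_1}{\gamma}\Big)^2(\Delta^++1)\ge c\log\alpha.$$

*Proof.* We may assume that $\Delta$ is finite. Let $k$ be the convolution of two uniform densities on $[0,\gamma]$. Then
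$$t^2|\hat k(t)|=\frac{|1-e^{\mathrm i\gamma t}|^2}{\gamma^2}\le\frac{|\mathbf n|_1^2}{\gamma^2}\max_j|1-e^{\mathrm it\ell_j}|^2\le C\frac{|\mathbf n|_1^2}{\gamma^2}\operatorname{Re}(1-\psi(t)).$$
This proves (3.2) for $|t|\ge t_0$, with $M=C(|\mathbf n|_1/\gamma)^2$. For $|t|\le t_0$, use (3.1) and $|\mathbf n|_1/\gamma\ge1/B$.

Put $V=(|\mathbf n|_1/\gamma)^2(\Delta^++1)\ge B^{-2}$. Proposition 3.2.1, with $\delta=\gamma$ and $\mathcal S'=\mathcal S$, gives
$$a-C\le C'\sqrt{\gamma S+V}\,\sqrt{a+V}.$$
If $a\le\max(2C,V)$, then $V\ge ca$. Otherwise the display gives $\gamma S+V\ge ca$. Finally, $a\ge L$. ∎

Define the least rounding error at resolution $Q$ by
$$\rho(Q)=\min_{h\ge1/Q}\max_j\operatorname{dist}(\ell_j,h\mathbb Z).$$
Let $\Delta^*(\alpha,S)$ be the infimum of the excess over $S$-state machines with $\mathbf{ARL2FA}\ge\alpha$.

**Theorem 3.2.3.** *For all $S\ge CL$,*
$$cL\,\rho(CS/L)^2-C\ \le\ \Delta^*(\alpha,S)\ \le\ CL\,\rho\big(S/(4L)\big)^2+C.$$

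*Proof.* The upper bound follows from Theorem 3.1.1. Its hypothesis $\eta\le\eta_0$ holds because $\rho(Q)\le1/(2Q)$.

For the lower bound, put $Q=C_2S/L$ and $\rho=\rho(Q)$. Proposition 3.2.1 gives $\Delta\ge-C$, so assume $\rho>0$. Consider the norm with unit ball
$$\{\xi\boldsymbol\ell+\mathbf e:\ |\xi|\le Q,\ |\mathbf e|_\infty\le Q\rho\}.$$
Its dual norm is $Q|\mathbf n\cdot\boldsymbol\ell|+Q\rho|\mathbf n|_1$.

In this norm, $Q\boldsymbol\ell/2$ is at distance at least $1/4$ from $\mathbb Z^m$. Otherwise some integer vector equals $\xi\boldsymbol\ell+\mathbf e$, with $Q/4<\xi<3Q/4$ and $|\mathbf e|_\infty<Q\rho/4$. The mesh $1/\xi$ would then have error less than $\rho$.

Fact 2.3.2 now gives $\mathbf n\ne0$ such that, with $\gamma=|\mathbf n\cdot\boldsymbol\ell|$,
$$c(Q\gamma+Q\rho|\mathbf n|_1)\le\|Q\gamma/2\|_{\mathbb Z}\le\min(1,Q\gamma).$$
Hence $0<\gamma\le C/Q$ and $\gamma/|\mathbf n|_1\ge c\rho$. For large $C_2$, the term $\gamma S$ is at most half of the right side of Theorem 3.2.2. Therefore $\Delta^++1\ge cL\rho^2$. ∎

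## 3.3 Memory Exponents and Implications

The *memory exponent* $\sigma$ is the infimum of the $\sigma'$ for which some family of machines has $\mathbf{ARL2FA}\ge\alpha$, $\Delta=O(1)$ and $S=O(L^{\sigma'})$ as $\alpha\to\infty$.

**Theorem 3.3.1.** *Consider the appearance, or the disappearance, of edges in an Ising forest.*

1. *For one edge of any nonzero weight $\theta$, we have $\sigma=\frac32-\frac1{2\kappa}$, where $\kappa$ is the irrationality exponent of $v(|\theta|)$.*
2. *For $s$ edges and almost every weight vector, $\sigma=\frac32-\frac1{2(s+1)}$.*

*Proof.* Constants here may also depend on the family of machines and on the auxiliary exponents. If $s=1$ and $v$ is rational, some mesh has $\eta=0$, so $\sigma\le1$. Theorem 3.2.2 with a fixed $\mathbf n$ gives $\sigma\ge1$. We exclude this case below.

*Proof for the lower bounds:* Suppose that $k>1$ and that infinitely many $\mathbf n$ satisfy $0<\gamma\le C|\mathbf n|_1^{1-k}$. For each of them, choose $\alpha$ so that $L=C_3(|\mathbf n|_1/\gamma)^2$, with $C_3$ large. Theorem 3.2.2 gives $S\ge cL/\gamma$. Also $L\le C\gamma^{-2k/(k-1)}$. Hence $S\ge cL^{3/2-1/(2k)}$ along a sequence $L\to\infty$.

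By (2.1), each of $\beta,2\theta_1,\dots,2\theta_s$ is a signed sum of at most two values of $\ell$. In part 1, take $\gamma=|q\beta-2p\theta_1|$; the supposition then holds for every $k\in(1,\kappa)$. In part 2, these $s+1$ numbers are rationally independent almost everywhere, so Fact 2.3.1 allows $k=s+1$.

*Proof for the upper bounds:* By Theorem 3.1.1, it suffices to achieve $\eta=O(L^{-1/2})$. The mesh $L^{-1/2}$ gives $\sigma\le3/2$, which settles $\kappa=\infty$.

Otherwise, take $q\le Q$ from Fact 2.3.1 and set $h=2\theta_1/q$. By (2.1), $\eta\le CQ^{-1/s}/q$, and the machine has $O(QL)$ states.

In part 1, for $k>\kappa$ we have $\|qv\|_{\mathbb Z}\ge cq^{1-k}$ for all $q$. Thus $q\ge cQ^{1/(k-1)}$ and $\eta\le CQ^{-k/(k-1)}$. Take $Q=L^{(k-1)/(2k)}$.

In part 2, the Borel–Cantelli lemma gives $\|qv\|_{\mathbb Z}\ge cq^{-(1+\epsilon)/s}$ for almost every $v$ and every $\epsilon>0$. Thus $\eta\le CQ^{-1/s-1/(1+\epsilon)}$. As $\epsilon\to0$, the exponent of $L$ required in $Q$ tends to $s/(2s+2)$. ∎

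Theorem 3.2.2 also applies to a decision-maker who knows only the structure. If $v$ is irrational, $\gamma$ can be made arbitrarily small, so $\Delta=o(L)$ forces $S/L\to\infty$. Consequently, no redesign of the consecutive procedure that keeps $O(\log\alpha)$ states can be first-order optimal on an interval of weights.

## 3.4 Some Lemmas

We use the notation of Subsection 3.2.1. For $i\in\mathcal S$ and $j\in\mathcal S\cup\{\dagger\}$, define the flows
$$F_0(i,x,j)=\pi(i)f_0(x)K(j\mid i,x),\qquad F_1(i,x,j)=g(i)f_1(x)K(j\mid i,x).$$
Let $p_0(j)$ and $p_1(j)$ be their sums over $(i,x)$. Both vanish at $i_0$. Counting visits gives, at the other working states and at the alarm,
$$p_0(j)=\pi(j),\quad p_1(j)=g(j)-\pi(j),\qquad p_0(\dagger)=1/A,\quad p_1(\dagger)=1.$$
On $\mathcal S$, put $R=g/\pi-1\ge0$ and $y=\log(1+R)$. Put $R(\dagger)=A$ and $U=(1+R(i))e^{\ell(x)}$. Then $F_0$ is a probability measure, $F_1=UF_0$, and
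$$\mathbb E_{F_0}[U\mid j]=p_1(j)/p_0(j)=R(j).$$
The information that the machine discards is
$$J=\sum F_1\log\frac U{R(j)}=\sum_jp_1(j)\,D\big(F_1(\cdot\mid j)\,\|\,F_0(\cdot\mid j)\big)\ge0.$$
Finally, let $Y=\sum_i\pi(i)y(i)$.

**Lemma 3.4.1.** *We have $ID\ge a-C$ and $J+Y\le C(\Delta^++1)$.*

*Proof.* Expanding the logarithm gives
$$J=ID-a+\sum_{i\in\mathcal S}\pi(i)\big[(1+R)\log(1+R)-R\log R\big](i)\le ID-a+1+Y.\tag{3.4}$$

Let $\omega(r)=\log^2(r+r_0)/(2D(f_0\|f_1))$. Choose $r_0\ge e$ so large that $\frac12r\log r+\omega(r)$ is convex. Conditional Jensen's inequality gives
$$\mathbb E_{F_0}\omega(R(j))\le\mathbb E_{F_0}\omega(U)+J/2.$$
The law of $R(j)$ is that of $R(i)$, with mass $1/A$ moved from $0$ to $A$. Since $\omega$ increases, $\mathbb E_{F_0}\omega(R(i))\le\mathbb E_{F_0}\omega(R(j))$.

Next,
$$\log(U+r_0)=\log(R(i)+r_0)+\ell(x)+O\big(1/(R(i)+r_0)\big).$$
Squaring and averaging over $x\sim f_0$ gives $\mathbb E_{F_0}[\omega(U)\mid i]\le\omega(R(i))-y(i)+C$.

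Together these inequalities give $Y\le J/2+C$. By (3.4), $0\le J\le2(ID-a)+C$. Both claims follow, since $ID-a\le\Delta$. ∎

Let $G=\sum_ig(i)\delta_{y(i)}$. Let $b$ be the probability density proportional to $(\sin(t_0y/4)/y)^4$. It has a finite first moment, and $\hat b$ vanishes outside $[-t_0,t_0]$.

**Lemma 3.4.2.** *There is a real function $\mu$ with $\|\mu\|_1\le C(\Delta^++1)$ such that*
$$(1-\psi)\hat G=(1-e^{\mathrm ita})\hat b+(\mathrm it-t^2)\hat\mu.$$

*Proof.* Let $\phi(y)=e^{\mathrm ity}$, so that $\phi''+\phi'=(\mathrm it-t^2)\phi$. Since $g=\pi+p_1$ on $\mathcal S$,
$$\begin{aligned}(1-\psi)\hat G={}&\sum_{i}\pi(i)\phi(y(i))-\phi(a)+\sum_{j\in\mathcal S\setminus\{i_0\}}p_1(j)\big[\phi(y(j))-\phi(\log R(j))\big]\\&-\sum F_1\big[\phi(\log U)-\phi(\log R(j))\big].\end{aligned}$$

For the second line, apply the identity
$$\phi(y_1)-\phi(y_0)=\phi'(y_0)(1-e^{y_0-y_1})+\int_{y_0}^{y_1}(\phi''+\phi')(y)(1-e^{y-y_1})\,dy$$
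with $y_1=\log U$ and $y_0=\log R(j)$. The first terms cancel for each $j$, because $\sum_{i,x}F_1(1-R(j)/U)=0$. The oriented kernel in the integral is nonnegative and has mass $y_1-y_0-1+e^{y_0-y_1}$. These masses, weighted by $F_1$, sum to $J$.

From the first line subtract $(1-e^{\mathrm ita})\hat b=\int b(y)[\phi(y)-\phi(y+a)]\,dy$. What remains is a weighted mixture of differences $\phi(y_1)-\phi(y_0)$. The total of weight times $|y_1-y_0|$ is at most
$$Y+2\int|y|b(y)\,dy+\sum_{j\in\mathcal S\setminus\{i_0\}}\pi(j)R(j)\log(1+1/R(j))\le Y+C.$$
Now $\phi'(y)=\int_{-\infty}^ye^{y'-y}(\phi''+\phi')(y')\,dy'$. So each such difference is the integral of $\phi''+\phi'$ against a function of $L^1$ norm $|y_1-y_0|$.

None of these kernels depends on $t$. Add them and apply Lemma 3.4.1. ∎

**Lemma 3.4.3.** *Partition $\mathbb R$ into cells of length $\delta$, and fix a capacity $\chi>0$. For every finite positive measure $\mu$, there are finite positive measures $\mu_*$ and $u$ such that*
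$$\hat\mu=\hat\mu_*+(1-\psi)\hat u.$$
*The measure $\mu_*$ has the same mass as $\mu$, and mass at most $\chi$ in each cell. The measure $u$ is carried by at most $\mu(\mathbb R)/\chi$ cells.*

*Proof.* Let $P$ be the law of $\ell$ under $f_1$, and put $\mu_0=\mu$. In round $n$, each cell permanently absorbs the largest fraction of its share of $\mu_n$ that its remaining capacity allows. Call the unabsorbed measure $u_n$, and set $\mu_{n+1}=u_n*P$.

Each $u_n$ is carried by full cells. At most $\mu(\mathbb R)/\chi$ cells ever fill, so their union has a finite diameter $d_0$. Since $u_n\le u_0*P^{*n}$,
$$u_n(\mathbb R)\le\mu(\mathbb R)P^{*n}([-d_0,d_0]).$$
This is summable by Hoeffding's inequality, because $I>0$. Take $u=\sum u_n$ and $\mu_*=\sum(\mu_n-u_n)=\mu+u*P-u$. ∎

**Proof for Proposition 3.2.1.** The first claim follows from Lemma 3.4.1 and $D\le\mathbf{WADD}$.

For the second, take $\mu$ from Lemma 3.4.2, so that $M\|\mu\|_1\le X$. Apply Lemma 3.4.3, with $\chi=\delta/M$, to its positive and negative parts, and subtract. This gives signed measures $\mu_*$ and $u$, with $u$ carried by at most $X/\delta$ cells.

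Let $\tau$ be the triangular density on $[-\delta,\delta]$, and let $k_1=k*\tau$. Define the bounded, compactly supported function
$$\Phi=k_1*G-(k_1''-k_1')*u.$$
The two lemmas give, for almost every $t$,
$$\hat\Phi=\frac{\hat k_1\hat b\,(1-e^{\mathrm ita})}{1-\psi}+\frac{\hat k\,(\mathrm it-t^2)}{1-\psi}\,\hat\tau\hat\mu_*.$$
We estimate both terms by Plancherel's theorem.

- By (3.1), the first contributes at most $\|\mathbf 1_{[0,a]}\|_2/I+C=\sqrt a/I+C$ to $\|\Phi\|_2$.
- By (3.2), the second contributes at most $M\|\tau*\mu_*\|_2$. Since $|\tau*\mu_*|\le3/M$ and $\|\tau*\mu_*\|_1\le\|\mu\|_1$, this is at most $\sqrt{3X}$.

Take the union of the points $y(i)$, $i\in\mathcal S'$, and the cells carrying $u$. Let $Z$ be its Minkowski sum with the support of $k_1$. Then
$$|Z|\le(w+3\delta)(|\mathcal S'|+X/\delta).$$
The function $(k_1''-k_1')*u$ vanishes outside $Z$ and has integral zero. Hence
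$$g(\mathcal S')\le\int_Zk_1*G=\int_Z\Phi\le|Z|^{1/2}\|\Phi\|_2,$$
which is (3.3). ∎

# Chapter 4 Finite-Memory QCD for an Edge Decreased at an Unknown Location

## 4.1 Problem Setting

As in [9, Section 4.1], the pre-change forest and its nonzero weights are known, and one unknown edge $e\in\mathcal E$ disappears. The post-change law is $f_e=f_0/(1+\tanh(\theta_e)x_e)$. A subscript $e$ marks quantities computed with $f_1=f_e$.

A family of machines is *first-order optimal* if $\mathbf{ARL2FA}\ge\alpha$ and $\Delta_e=o(L)$ for every $e$.

If $v(|\theta_e|)$ is rational with reduced denominator $q_e$, put $h_e=2|\theta_e|/q_e$. By (2.1), the values of the log-likelihood ratio then generate $h_e\mathbb Z$. Otherwise put $h_e=0$. Define
$$\Gamma=\sum_{e\in\mathcal E}\frac1{h_e}\in(0,\infty].$$

## 4.2 Proposed Algorithm

Fix $\epsilon\in(0,1)$ and a large $H$. Using Section 3.1, choose scores $z_e$ with values in $\lambda_e\mathbb Z$ such that
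$$\mathbb E_{f_0}e^{z_e}\le1,\qquad \mathbb E_{f_e}z_e\ge(1-\epsilon)I_e.$$
When $h_e>0$, take $z_e=\log(f_e/f_0)$ and $\lambda_e=h_e$.

The machine keeps a level, initially zero, and repeats the following epoch.

1. Store the histogram of $n=\lceil\log^2H\rceil$ samples. Select an edge $\hat e$ of maximum likelihood, and erase the histogram.
2. Sum $z_{\hat e}$ over fresh samples until the sum leaves $(-\sqrt H,H)$.
3. Raise the level by one after an upper exit. Otherwise lower it by one, but not below zero.

The alarm is raised at level $\lceil L/(H-1)\rceil$.

## 4.3 Performance of Proposed Algorithm

**Theorem 4.3.1.** *Every first-order optimal family has $\liminf S/\log\alpha\ge\Gamma$. If $\Gamma<\infty$, some first-order optimal family has $S=(\Gamma+o(1))\log\alpha$. If $\Gamma=\infty$, any budget with $S/\log\alpha\to\infty$ suffices.*

*Proof.* Write $o_H(1)$ for a term that vanishes as $H\to\infty$, with $\epsilon$ fixed. The number of states per level is at most
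$$(n+1)^{|\mathcal X|}+\sum_e\Big(\frac{H+\sqrt H}{\lambda_e}+1\Big)=(1+o_H(1))H\sum_e\frac1{\lambda_e}.$$

*Proof for ARL2FA:* Under $f_0$ the epochs are i.i.d. By the maximal inequality, an upper exit has probability at most $e^{-H}$. Give an epoch the score $\zeta=\pm(H-1)$ according to its exit. Then $\mathbb Ee^\zeta\le e^{-1}+e^{1-H}\le1$. By Fact 2.1.1, the mean number of epochs before the alarm is at least $\alpha$.

*Proof for WADD:* Step 2 has mean duration at most $C_\epsilon H^2$, for any score and any starting value. Indeed, take the endpoint away from which the walk drifts, or either endpoint if there is no drift. The squared distance from it grows in mean by at least $\mathbb Ez_{\hat e}^2>0$ per step.

Under $f_e$, Hoeffding's inequality gives $\Pr(\hat e\ne e)\le Ce^{-cn}=o(H^{-2})$. A fresh epoch therefore exits upward with probability $1-o_H(1)$. By Wald's identity, its mean duration is at most $(1+o_H(1))H/((1-\epsilon)I_e)$.

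The epoch in progress at the change costs an amount independent of $\alpha$. Applying Wald's identity to the levels and then to the durations gives
$$\limsup_{\alpha\to\infty}\frac{I_e\mathbf{WADD}_e}{L}\le\frac{1+o_H(1)}{1-\epsilon}.$$
A diagonal choice of $\epsilon\to0$ and $H\to\infty$, sufficiently slow in $\alpha$, proves both achievability claims.

*Proof for the converse:* If some $h_e=0$, then $S/L\to\infty$ by the last paragraph of Section 3.3. Assume that all $h_e>0$.

Proposition 3.2.1 gives $a\sim L$ and $D_e\sim L/I_e$. Lemma 4.4.1 below gives disjoint sets $\mathcal S_e$ with $g_e(\mathcal S_e)\sim L/I_e$.

Fix $e$ and $\delta>0$. Let $k$ be the convolution of the uniform densities on $[0,h_e]$ and $[0,\delta]$. Then
$$|\hat k(t)|\,|\mathrm it-t^2|\le\frac2{h_e}\Big(1+\frac2\delta\Big)|\sin(h_et/2)|.$$
The function $1-\psi_e$ has period $2\pi/h_e$. It vanishes only at multiples of this period, and those zeros are simple because $I_e>0$. Hence (3.2) holds with $M$ independent of $\alpha$, and $X=o(L)$.

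Inequality (3.3) becomes
$$(1-o(1))L\le(h_e+4\delta)(|\mathcal S_e|+o(L)).$$
Divide by $h_e+4\delta$ and sum over $e$. Let $\alpha\to\infty$, and then $\delta\to0$. ∎

For example, suppose that every edge has $\tanh\theta_e=1/\varphi$, where $\varphi$ is the golden ratio. Then $v=1/3$, and the optimal number of states is asymptotic to $|\mathcal E|\log_\varphi\alpha$. Almost every perturbation of one weight makes $\Gamma$ infinite.

## 4.4 Some Lemmas

**Lemma 4.4.1.** *For a first-order optimal family, there are disjoint sets $\mathcal S_e\subseteq\mathcal S$ with $g_e(\mathcal S\setminus\mathcal S_e)=o(L)$.*

*Proof.* A bar, or $\operatorname{av}$, denotes the uniform average over $e$. Let $p_e(j)$ be the inflow of $F_e$ at $j$, and put $m_i=\operatorname{av}(g_e(i)f_e)/\bar g(i)$.

Apply the chain rule to $\operatorname{av}\sum F_e\log(F_e/\bar F)$ in two ways, conditioning on $i$ and on $j$. In the second expansion, replace $\bar F(\cdot\mid j)$ by $F_0(\cdot\mid j)$. This can only increase it, because a mixture minimizes average relative entropy. We obtain
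$$\operatorname{av}\sum_ig_e\log\frac{g_e}{\bar g}+\operatorname{av}\sum_ig_e(i)D(f_e\|m_i)\le\operatorname{av}\sum_jp_e\log\frac{p_e}{\bar p}+\bar J.$$

The alarm state contributes zero to the first sum on the right. At a working state we have $g_e=p_e+\pi$, and convexity of $r\log r$ gives
$$\operatorname{av}\Big(p_e\log\frac{p_e}{\bar p}-g_e\log\frac{g_e}{\bar g}\Big)\le\pi(1+\log\bar g)-\pi\log\pi.$$
By Jensen's inequality, these bounds sum to at most $1+\log\bar D$. Lemma 3.4.1 therefore gives
$$\operatorname{av}\sum_ig_e(i)D(f_e\|m_i)\le\bar J+1+\log\bar D=o(L).$$

Let $d_*>0$ be the least total variation distance between two of the laws $f_e$, or $1$ if there is only one edge. Let $\mathcal S_e$ consist of the states $i$ for which $m_i$ is at distance less than $d_*/2$ from $f_e$. These sets are disjoint, and Pinsker's inequality completes the proof. ∎

# Chapter 5 Conclusion

## 5.1 Summary

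For a known change on a finite alphabet, the delay lost to finite memory is governed by how well one lattice approximates the log-likelihood values. For an Ising edge, the memory exponent is $\frac32-\frac1{2\kappa}$. For an unknown deleted edge, the leading memory costs of the individual edges add exactly.

## 5.2 Future Work

The constants in Theorem 3.2.3 are not sharp. In particular, we have not determined the exact first-order delay when $S/\log\alpha$ is fixed below the threshold of Theorem 4.3.1.

The representative procedures of [9] replace an edge by a path, and so change the effective weight. Since memory is discontinuous in that weight, it would be interesting to choose representatives for delay and memory jointly.
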